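# The Sharp Exponent for Strict Monotonicity of Sum of Squares Error in Low Dimension, and Sets with Distinct Subset Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Rebagliati (2013) proved that, for linearly independent points, refining a clustering lowers the Sum of Squares Error at a rate controlled by the singular values of the data. In lower dimension strict monotonicity was obtained for clusterings with distinct centroids, with no rate. We determine the exponent of the best rate that can hold on the whole lattice of clusterings. Every dataset of $n\ge 2d$ points in dimension $d$ has a split that gains at most $300(n/d)^5\,4^{-n/d}$ times the average step of a maximal chain. Explicit datasets match this exponent as $n/d\to\infty$, and match the bound up to a power of $n/d$ when $d\ge\sqrt n$. They are built from $n$ positive integers below $2^{n+O(\sqrt n\log n)}$ whose nonempty subsets all have different means. This lowers the base 4 of Erdős and Straus to the optimal base 2. We also find asymptotically the largest dataset in $\{0,\dots,N\}^d$ on which strict monotonicity holds, as $N+d\to\infty$.

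## 1. Introduction

Splitting a cluster never increases the Sum of Squares Error. Rebagliati (2013) studied how large the decrease must be. If the data matrix $\mathbf X\in\mathbb R^{n\times d}$ has rank $n$, Theorem 6 of that paper places the gain of every split between the squared singular values $\sigma_n^2(\mathbf X)$ and $\sigma_1^2(\mathbf X)$. If $d<n$, its Theorem 9 says only that the gain is positive when the finer clustering is *proper*, meaning that its centroids are distinct.

Most datasets have more points than features, so it is natural to ask what rate could be added to the second theorem. Some datasets have splits with gain zero. We ask the opposite question: how large can the smallest gain be on the most favourable dataset?

Let $\delta(\mathbf X)$ be the smallest gain, and let $\rho(n,d)$ be the supremum of $\delta(\mathbf X)/\sigma_1^2(\mathbf X)$. Orthonormal points give $\rho(n,n)=1$. For $r=n/d\ge2$ we prove, with an absolute constant $C$, that

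$$
4^{-r}\,r^{-C(1+\sqrt n/d)}\;\le\;\rho(n,d)\;\le\;300\,r^5\,4^{-r}. \tag{1}
$$

Thus $\rho(n,d)=4^{-(1+o(1))n/d}$ whenever $n/d\to\infty$. The upper bound applies to each dataset separately. It therefore limits every data-dependent rate valid on the whole lattice, spectral or not.

The upper bound is a packing argument that uses only pairs of clusters of equal size. The main work is to show that clusters of unequal size cost nothing more in the exponent. This leads to an old problem on integers with distinct subset means, which we solve asymptotically by a parity argument.

The same argument shows when non-proper clusterings become unavoidable at finite precision. As $N+d\to\infty$, the largest dataset in $\{0,\dots,N\}^d$ whose clusterings are all proper has $(1+o(1))\,d\log_2((N+1)\sqrt d)$ points.

### 1.1. Related Literature

Let $h(N)$ be the largest size of a subset of $\{0,\dots,N\}$ whose nonempty subsets have pairwise different means. This function was introduced by Straus (1971) and studied further by Erdős & Straus (1970). Their work gives

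$$
\log_4N-O(1)\le h(N)\le\log_2N+O(\log\log N),
$$

together with the conjecture that $h(N)=(1+o(1))\log_2N$; see also (Guy, 2004, C16). We quote these bounds and the conjecture from memory, and no proof below uses them. Small cases are tabulated in (OEIS, A259544). We know of no earlier improvement of the base 4. Corollary 11 proves the conjecture.

Distinct subset *sums* have received far more attention; Chakraborty (2026) reviews the recent progress. Distinct sums separate the means only of subsets of equal size. For example, the powers of two have distinct subset sums, but $\{1,4,64\}$ and $\{4,8,16,64\}$ both have mean 23.

Our upper bounds adapt the second moment method of Erdős and Moser (Erdős, 1956), applied to vectors by Costa et al. (2021) among others. For grids of high dimension we use the Möbius function construction of Lindström (1971) for coin weighing, and we prove the version we need. The step that takes us from sums to means is Lemma 3.

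Section 2 fixes notation. Section 3 constructs datasets with distinct centroids, Section 4 proves (1), and Section 5 treats grids.

## 2. Definitions and Preliminaries

Logarithms are in base 2, and all implied constants are absolute. A dataset is a matrix $\mathbf X\in\mathbb R^{n\times d}$, with $n\ge2$, whose rows are the points $x_1,\dots,x_n$. For $S\subseteq[n]=\{1,\dots,n\}$, write $\mathbf 1_S$ for its indicator vector and $z_S=\sum_{i\in S}x_i$ for its sum. If $S$ is nonempty, its centroid is $\mu_S=z_S/|S|$.

A clustering $\mathcal C$ is a partition of $[n]$, and

$$
\mathrm{SSE}(\mathcal C)=\sum_{S\in\mathcal C}\sum_{i\in S}\|x_i-\mu_S\|^2 .
$$

We write $\mathcal C'\subset\mathcal C$ if $\mathcal C'$ strictly refines $\mathcal C$, and $\top$ for the clustering with one cluster.

For disjoint nonempty $S,T$, define the unit vector

$$
w_{S,T}=\sqrt{\frac{|S||T|}{|S|+|T|}}\left(\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_T}{|T|}\right),
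$$

whose entries sum to zero. Splitting a cluster $S\cup T$ into $S$ and $T$ lowers the Sum of Squares Error by the familiar cost of Ward's method (Ward, 1963):

$$
\Delta(S,T)=\frac{|S||T|}{|S|+|T|}\|\mu_S-\mu_T\|^2=\|\mathbf X^tw_{S,T}\|^2. \tag{2}
$$

In particular, two different sets $A,B$ of equal size satisfy

$$
\|z_A-z_B\|^2=|A\triangle B|\cdot\Delta(A\setminus B,\,B\setminus A). \tag{3}
$$

**Definition 1 (Rate).** The *rate* and the *average step* of $\mathbf X$ are

$$
\delta(\mathbf X)=\min_{\mathcal C'\subset\mathcal C}\frac{\mathrm{SSE}(\mathcal C)-\mathrm{SSE}(\mathcal C')}{|\mathcal C'|-|\mathcal C|},
\qquad
\bar\delta(\mathbf X)=\frac{\mathrm{SSE}(\top)}{n-1}.
$$

We set $\rho(n,d)=\sup\delta(\mathbf X)/\sigma_1^2(\mathbf X)$, the supremum being over nonzero $\mathbf X\in\mathbb R^{n\times d}$.

**Lemma 1.** *The following hold.*

i) *$\delta(\mathbf X)=\min_{S,T}\Delta(S,T)$. Hence $\delta(\mathbf X)>0$ if and only if every clustering is proper.*

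ii) *$\delta(\mathbf X)\le\bar\delta(\mathbf X)\le\sigma_1^2(\mathbf X)$.*

iii) *$\rho(n,d)$ is nonincreasing in $n$ and nondecreasing in $d$.*

*Proof of Lemma 1.* **i)** A refinement with $j$ additional clusters is reached by $j$ splits. Conversely, every pair $S,T$ occurs as a split of a clustering that contains $S\cup T$.

**ii)** A maximal chain consists of $n-1$ splits with total gain $\mathrm{SSE}(\top)$. By (2), each gain is at most $\sigma_1^2(\mathbf X)$.

**iii)** Deleting a row neither decreases $\delta$ nor increases $\sigma_1$. Appending a zero column changes neither. □

Both of our upper bounds start from the next lemma.

**Lemma 2.** *Let $r=n/d\ge1$. There is a family of at least $(2^r/(3r))^d$ subsets $A\subseteq[n]$, all of one size, whose sums $z_A$ lie in a ball of radius $\sqrt{\mathrm{SSE}(\top)/2}$.*

*Proof of Lemma 2.* Let $\mu=\mu_{[n]}$, and choose $A$ uniformly at random. Then $z_A-|A|\mu=\frac12\sum_i\varepsilon_i(x_i-\mu)$, with independent uniform signs $\varepsilon_i$. The expected squared norm of this vector is $\mathrm{SSE}(\top)/4$.

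By Markov's inequality, the squared norm is at most $\mathrm{SSE}(\top)/2$ for at least $2^{n-1}$ sets. At least $2^{n-1}/(n+1)\ge2^n/(3n)$ of these have the same size. Finally, $3n=3rd\le(3r)^d$. □

## 3. Datasets with Distinct Centroids

Our examples have a stronger property than properness, since they also separate overlapping subsets.

**Definition 2 (Distinct centroids).** A dataset has *distinct centroids* if $\mu_S\ne\mu_T$ for all nonempty $S\ne T$.

**Definition 3 (Dyadic list).** An ordered list $v_1,\dots,v_L\in\mathbb Z^q$ is *dyadic* if, in every nontrivial integer relation $\sum_ic_iv_i=0$, the first nonzero coefficient is even.

The list $1,2,\dots,2^{L-1}$ is dyadic. We place copies of a dyadic list in separate coordinates, and tag each point by its position in the list.

**Lemma 3 (Parity).** *Let $v_1,\dots,v_L\in\mathbb Z^q$ be dyadic, and let $m\ge1$. For $i\in[L]$ and $j\in[m]$ put*

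$$
x_{ij}=(0,\dots,0,v_i,0,\dots,0\,;\,e_i)\in(\mathbb Z^q)^m\times\mathbb Z^L,
$$

*where $v_i$ occupies block $j$ and $e_i$ is the $i$-th unit vector. These $mL$ points have distinct centroids.*

*Proof of Lemma 3.* Suppose that $\mu_S=\mu_T$ for different nonempty $S,T\subseteq[L]\times[m]$. Write $|S|/|T|=s/t$ in lowest terms, and set $c=t\mathbf 1_S-s\mathbf 1_T$. Then $c$ is a nonzero $L\times m$ integer array with $\sum c_{ij}x_{ij}=0$. Reading this equation block by block gives

$$
\sum_ic_{ij}v_i=0\quad\text{for each }j,
\qquad\qquad
\sum_jc_{ij}=0\quad\text{for each }i. \tag{4}
$$

Consider the first nonzero row of $c$. Each of its nonzero entries is the first nonzero entry of its column. By (4) and Definition 3, each such entry is even.

Every nonzero entry of $c$ equals $t$, $-s$ or $t-s$. Since $s$ and $t$ are coprime, exactly one of these three numbers is even. So all nonzero entries of the row are equal, and the row sum is nonzero. This contradicts (4). □

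The tags are shared by all $m$ copies, so they add little when the coordinates are packed into one integer.

**Theorem 4 (Integers with Distinct Subset Means).** *Let $m\ge2$, $Q=m^22^m$ and $P=m^4$. The $m^2$ positive integers*

$$
a_{ij}=2^iQ^j+Q^mP^i,\qquad 0\le i,j<m,
$$

*have distinct centroids and are smaller than $2^{m^2}m^{6m}$. Consequently, for every $n\ge2$ there are $n$ positive integers with distinct centroids below $2^{\psi(n)}$, where*

$$
\psi(n)=n+15\sqrt n\log n .
$$

*Proof of Theorem 4.* Suppose that nonempty index sets $S,T$ give the same mean, and set $c=|T|\mathbf 1_S-|S|\mathbf 1_T$. Then $|c_{ij}|\le m^2$ and

$$
0=\sum_{i,j}c_{ij}a_{ij}=\sum_jQ^ju_j+Q^m\sum_iP^iy_i,
\qquad u_j=\sum_i2^ic_{ij},\quad y_i=\sum_jc_{ij}.
$$

We have $|u_j|\le m^2(2^m-1)<Q$ and $|y_i|\le m^3<P$. Reduction modulo $Q$ gives $u_0=0$. Dividing by $Q$ and repeating shows that all $u_j$ vanish. The same argument modulo $P$ then shows that all $y_i$ vanish.

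These equations say that $S$ and $T$ have the same centroid in the dataset of Lemma 3 built from $1,2,\dots,2^{m-1}$. Hence $S=T$. For the size bound, note that $a_{ij}<Q^m(1+P^{m-1})\le Q^mP^m=2^{m^2}m^{6m}$.

For general $n\ge2$, take $m=\lceil\sqrt n\rceil$ and keep any $n$ of the integers. We have $m^2\le n+3\sqrt n$ and $m\le\min(n,2\sqrt n)$, so $m^2+6m\log m\le\psi(n)$. □

**Corollary 5.** *If $n\ge2$ and $d\log(N+1)\ge\psi(n)$, then $\{0,\dots,N\}^d$ contains $n$ points with distinct centroids.*

*Proof of Corollary 5.* Replace each integer of Theorem 4 by its vector of $d$ digits in base $N+1$. An integer is a linear function of its digits. So equal centroids of digit vectors would give equal means of the integers. □

## 4. Sum of Squares Error

### 4.1. A bound for every dataset

The following bound is in terms of the average step. By Lemma 1 ii), it implies the upper bound in (1).

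**Theorem 6 (Limit on the Rate, $n\ge2d$).** *Let $\mathbf X\in\mathbb R^{n\times d}$ and $r=n/d\ge2$. Then*

$$
\delta(\mathbf X)\le300\,r^5\,4^{-r}\,\bar\delta(\mathbf X).
$$

*Proof of Theorem 6.* Write $\delta=\delta(\mathbf X)$ and $\bar\delta=\bar\delta(\mathbf X)$. We may assume $\delta>0$.

From the family of Lemma 2, choose sets greedily so that any two satisfy $|A\triangle B|>d$. Each choice removes at most $\sum_{j\le d}\binom nj\le(er)^d$ candidates. We therefore obtain at least $(2^r/(3er^2))^d$ sets.

By (3), their sums are at mutual distance at least $\sqrt{d\delta}$. They also lie in a ball of radius $\sqrt{n\bar\delta/2}$. The open balls of radius $\sqrt{d\delta}/2$ around the sums are disjoint. Comparing volumes and taking $d$-th roots gives

$$
\frac{2^r}{3er^2}\le1+\sqrt{\frac{2r\bar\delta}{\delta}}\le\frac3{\sqrt2}\sqrt{\frac{r\bar\delta}{\delta}},
$$

where the last step uses $r\bar\delta/\delta\ge2$. Squaring proves the claim, since $81e^2/2<300$. □

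Restricting to few clusters does not avoid this bound. The minimizing pair $S,T$ already occurs as a split of a clustering with at most two clusters.

### 4.2. Datasets that attain the exponent

Corollary 5 gives a rate directly.

**Lemma 7.** *For all integers $k\ge2$ and $D,p\ge1$,*

i) $\rho(k,D)\ge4^{-\psi(k)/D}/(k^4D)$,

ii) $\rho(pk,\,p(D+1))\ge\rho(k,D)/(5k)$.

Part i) loses a power of the number of points, which is too much when $n/d$ grows slowly. Part ii) avoids this by combining small datasets, at a loss independent of their number $p$.

*Proof of Lemma 7.* **i)** Let $N=\lceil2^{\psi(k)/D}\rceil-1$, and take the $k$ points of Corollary 5 in dimension $D$. Their matrix has $\sigma_1^2\le kDN^2\le kD\,4^{\psi(k)/D}$.

For disjoint nonempty $S,T$, the vector $|S||T|(\mu_S-\mu_T)$ is integral and nonzero. Hence (2) gives

$$
\Delta(S,T)\ge\frac1{|S||T|(|S|+|T|)}\ge k^{-3}.
$$

**ii)** Take $\mathbf Y\in\mathbb R^{k\times D}$ with positive rate. Centering preserves the rate and does not increase $\sigma_1$. After centering and scaling, we may assume $\mathbf Y^t\mathbf 1=0$ and $\sigma_1(\mathbf Y)=1$. Put $\delta=\delta(\mathbf Y)\le1$.

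Append a constant column to form $\mathbf Z=[\mathbf Y,\ \mathbf 1/\sqrt k]$. This column is a unit vector orthogonal to the others, so $\sigma_1(\mathbf Z)=1$. Let $\mathbf X$ be block diagonal with $p$ copies of $\mathbf Z$. Then $\sigma_1(\mathbf X)=1$.

Fix disjoint nonempty $S,T\subseteq[pk]$. Consider a block that meets $S\cup T$. Let $S',T'$ be the parts of $S,T$ in that block, and let $c\in\mathbb R^k$ be the restriction of $w_{S,T}$ to it. Put $U=S'\cup T'$ and $u=\mathbf 1_U/\sqrt{|U|}$.

The vector $c$ is constant on $S'$, constant on $T'$, and zero elsewhere. It therefore has an orthogonal decomposition

$$
c=\alpha u+\beta w_{S',T'}.
$$

If $S'$ or $T'$ is empty, the second term is omitted and $\beta=0$.

Let $\eta=\|\mathbf Z^tc\|$. The last column of $\mathbf Z$ gives $\eta\ge|\alpha|\sqrt{|U|/k}$, so $|\alpha|\le\sqrt k\,\eta$. The other columns give

$$
\eta\ge\|\mathbf Y^tc\|\ge|\beta|\sqrt\delta-|\alpha|,
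$$

so $|\beta|\le2\sqrt{k/\delta}\,\eta$. Therefore

$$
\|c\|^2=\alpha^2+\beta^2\le\frac{5k}{\delta}\|\mathbf Z^tc\|^2 .
$$

Summing over the blocks gives $1\le(5k/\delta)\|\mathbf X^tw_{S,T}\|^2$. Thus $\delta(\mathbf X)\ge\delta/(5k)$, and we take the supremum over $\mathbf Y$. □

**Theorem 8 (Sharp Exponent of the Rate, $n\ge2d$).** *There is an absolute constant $C$ such that, whenever $r=n/d\ge2$,*

$$
4^{-r}\,r^{-C(1+\sqrt n/d)}\le\rho(n,d)\le300\,r^5\,4^{-r}.
$$

*In particular, $\log\rho(n,d)=-2r+O(\sqrt r\log r)$ uniformly in $d$. If $d\ge\sqrt n$, the error term is $O(\log r)$.*

*Proof of Theorem 8.* The upper bound follows from Theorem 6 and Lemma 1 ii). We prove the lower bound in two cases.

Suppose $d\le\sqrt n$. Then $\log n\le2\log r$, and Lemma 7 i) gives

$$
\log\rho(n,d)\ge-2r-\frac{30\sqrt n\log n}{d}-5\log n
\ge-2r-\Big(\frac{60\sqrt n}{d}+10\Big)\log r .
$$

Suppose $d>\sqrt n$, so that $d>r$. Set

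$$
p=\lfloor d/r\rfloor,\qquad D=\lfloor d/p\rfloor-1,\qquad k=\lceil n/p\rceil .
$$

Then $pk\ge n$ and $p(D+1)\le d$. From $r\le d/p<2r$ and $r\ge2$ we get

$$
\max(1,r/3)\le D\le2r,\qquad 4\le k\le3r^2,\qquad k\le r(D+2)+1 .
$$

It follows that $k/D\le r+7$ and $\sqrt k/D\le3\sqrt3$. Hence $\psi(k)/D\le r+O(\log r)$. By Lemma 1 iii) and both parts of Lemma 7,

$$
\rho(n,d)\ge\frac{\rho(k,D)}{5k}\ge\frac{4^{-\psi(k)/D}}{5k^5D}\ge4^{-r}r^{-O(1)} .
$$

The uniform estimate follows from $\sqrt n/d=\sqrt{r/d}\le\sqrt r$. □

The upper bound was proved relative to $\bar\delta$, and the lower bound relative to $\sigma_1^2\ge\bar\delta$. So Theorem 8 also holds if the rate is normalized by the average step, or by the largest gain of a split.

## 5. Proper Clusterings on a Grid

Rebagliati (2013) points out that a small perturbation of the data removes non-proper clusterings. We now determine how much precision is needed to remove all of them. The following lemma is the construction of Lindström (1971), adapted to entries in $\{0,\dots,N\}$. We need the fact that its output is dyadic.

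**Lemma 9.** *For integers $k\ge0$ and $N\ge1$, there is a dyadic list of $2^k(k/2+\lfloor\log N\rfloor)$ vectors in $\{0,\dots,N\}^{2^k}$.*

*Proof of Lemma 9.* Index the coordinates by the subsets $U\subseteq[k]$. Let $A\subseteq[k]$, and let $\ell$ be an integer with $0\le\ell<|A|+\lfloor\log N\rfloor$.

The set $A$ has at least $2^{|A|-1}$ subsets of even size, and $2^\ell\le N2^{|A|-1}$. So there is a function $f_{A,\ell}$ from the subsets of $A$ to $\{0,\dots,N\}$ that vanishes on sets of odd size and has total sum $2^\ell$. Define

$$
v_{A,\ell}(U)=f_{A,\ell}(U\cap A).
$$

Summing $|A|+\lfloor\log N\rfloor$ over $A$ gives the stated number of vectors. Order them by decreasing $|A|$, and for each $A$ by increasing $\ell$.

Let $\varphi_A(v)=\sum_{U\subseteq A}(-1)^{|U|}v(U)$. Then $\varphi_A(v_{A,\ell})=2^\ell$. If $A\not\subseteq B$, then $\varphi_A(v_{B,\ell})=0$, because adding or removing a fixed element of $A\setminus B$ cancels the terms in pairs.

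Consider an integer relation whose first nonzero coefficient is $c_{A,\ell}$. The vectors belonging to strict supersets of $A$ come earlier, so their coefficients vanish. Applying $\varphi_A$ gives $\sum_{\ell'\ge\ell}2^{\ell'}c_{A,\ell'}=0$. Hence $c_{A,\ell}$ is even. □

Let $h(N,d)$ be the largest number of points of $\{0,\dots,N\}^d$ with distinct centroids. Let $g(N,d)$ be the largest number for which every clustering is proper. By Lemma 1 i), this second condition is equivalent to strict monotonicity on the whole lattice.

**Theorem 10 (Strict Monotonicity on a Grid).** *Let $N,d\ge1$, and suppose that $b=\log((N+1)\sqrt d)\ge2$. Then*

$$
db-O\big((d+\sqrt{db})\log b\big)\le h(N,d)\le g(N,d)\le db+O(d\log b).
$$

*In particular, both quantities are $(1+o(1))\,db$ as $N+d\to\infty$.*

*Proof of Theorem 10.* The middle inequality is immediate.

For the upper bound, take $n$ grid points whose clusterings are all proper. We may assume $r=n/d\ge2$. Comparing the centroid with the centre of the grid gives $\mathrm{SSE}(\top)\le ndN^2/4$.

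By (3), the sums supplied by Lemma 2 are distinct integer points. The open unit cubes centred at them are disjoint, and they lie in a ball of radius

$$
N\sqrt{nd/8}+\sqrt d/2\le N\sqrt{nd}.
$$

A ball of radius $R$ in $\mathbb R^d$ has volume at most $(R\sqrt{2\pi e/d})^d$. Hence

$$
\frac{2^r}{3r}\le\sqrt{2\pi e}\,N\sqrt n\le5\cdot2^b\sqrt r .
$$

Thus $r\le b+4+\frac32\log r$, which implies $r\le b+O(\log b)$.

For the lower bound, first suppose $d<b^2$. Put $M=d\log(N+1)\ge1$, so that

$$
db-d\log b\le M\le db\le b^3 .
$$

Let $n=\lfloor M-15\sqrt M\log M\rfloor$. If $n\ge2$, then $\psi(n)\le M$, and Corollary 5 gives $h(N,d)\ge n$. If $n<2$, that inequality is trivial. In either case,

$$
h(N,d)\ge db-d\log b-45\sqrt{db}\,\log b-1 .
$$

Now suppose $d\ge b^2$. Set

$$
k=\lfloor\log(d/b^2)\rfloor,\qquad
\beta=k/2+\lfloor\log N\rfloor,\qquad
L=2^k\beta,\qquad
m=\lfloor(d-L)/2^k\rfloor .
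$$

Since $\lfloor\log N\rfloor\ge\log(N+1)-1$, we have $b-\log b-\frac32\le\beta\le b$. It follows that $L\le d/b$ and $m2^k\ge d-L-2^k\ge d(1-2/b)$.

Apply Lemma 3 to the list of Lemma 9. This gives $mL$ points with distinct centroids and entries in $\{0,\dots,N\}$, in dimension $m2^k+L\le d$. Padding with zero coordinates yields

$$
h(N,d)\ge m2^k\beta\ge d\beta-2d\ge d\big(b-\log b-\tfrac72\big). \qquad\square
$$

The case $d=1$ settles the conjecture recalled in Section 1.1.

**Corollary 11.** *As $N\to\infty$, the largest size $h(N)$ of a subset of $\{0,\dots,N\}$ whose nonempty subsets have pairwise different means satisfies*

$$
\log N-O\big(\sqrt{\log N}\,\log\log N\big)\le h(N)\le\log N+O(\log\log N).
$$

At the other extreme, take $N=1$ and let $d\to\infty$. The largest dataset with $d$ binary features on which the Sum of Squares Error is strictly monotone has $(\frac12+o(1))\,d\log d$ points.

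## 6. Discussion

These results show how far the quantitative theorem of Rebagliati (2013) can be extended below full dimension. A rate that is a constant fraction of the average step requires $d$ to be a constant fraction of $n$. As $n/d$ grows, the best possible rate decays as $4^{-(1+o(1))n/d}$. This concerns rates valid for all splits. Bounds for selected splits, such as those made by a particular algorithm, can be much larger.

The second order term remains open for $d$ much smaller than $\sqrt n$. Its simplest form concerns the least $N$ with $h(N)\ge n$. That number lies between $2^{n-O(\log n)}$ and $2^{n+O(\sqrt n\log n)}$, and we do not know whether it is within a polynomial factor of $2^n$.

## References

Chakraborty, S. Breaking the Gaussian barrier for subset sums. arXiv:2612.41269, 2026.

Costa, S., Dalai, M., and Della Fiore, S. Variations on the Erdős distinct-sums problem. arXiv:2107.07885, 2021.

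Erdős, P. Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres, Bruxelles, 1955*, pp. 127–137, 1956.

Erdős, P. and Straus, E. G. Nonaveraging sets II. In *Combinatorial Theory and its Applications*, Colloquia Mathematica Societatis János Bolyai 4, pp. 405–411, 1970.

Guy, R. K. *Unsolved Problems in Number Theory*. Springer, third edition, 2004.

Lindström, B. On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin*, 14:513–516, 1971.

OEIS. *The On-Line Encyclopedia of Integer Sequences*, entry A259544.

Rebagliati, N. Strict monotonicity of Sum of Squares Error and Normalized Cut in the lattice of clusterings. In *ICML*, JMLR W&CP volume 28, 2013.

Straus, E. G. Nonaveraging sets. In *Combinatorics*, Proceedings of Symposia in Pure Mathematics 19, pp. 215–222. American Mathematical Society, 1971.

Ward, J. H. Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58:236–244, 1963.
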